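# The Least Control Magnitude That Keeps an Output Signal in a Given Set under White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known single-input single-output linear plant of relative degree $\rho$ is driven by white noise of relative degree $r\le\rho$. With probability one, its output must stay at all times between two bounded curves that have bounded derivatives and a gap bounded away from zero. For stable minimum-phase plants and a convergent or periodic gap, the least possible peak of the control on $[0,T]$ is shown to grow like $\Lambda(\ln T)^{\rho/(2r-1)}$. No causal law has a smaller coefficient, and feedback from the exactly measured output comes arbitrarily close to it. The coefficient $\Lambda$ is explicit up to a factor that depends only on $(\rho,r)$, and this factor is computed for $\rho\le2$. On a fixed time interval, without the stability and minimum-phase assumptions, a necessary and sufficient integral test determines which exponential moments of the peak can be made finite.

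## 1. Introduction

Many control problems require the output to remain between two prescribed curves at every instant. For deterministic plants this is achieved by switching adaptive control (Miller and Davison, 1991), prescribed performance control (Bechlioulis and Rovithakis, 2008) and funnel control. See Berger et al. (2023) for a survey, and Schaa and Berger (2026) for recent output feedback at arbitrary relative degree.

Furtat (2019) removes the restrictions by a change of the output coordinate; see also Furtat and Gushchin (2021). For plants of order $n$ and arbitrary relative degree, his theorem assumes that the disturbance and its first $n-1$ derivatives are bounded. However, the accompanying simulation uses saturated band-limited white noise. This noise acts directly on $\dot y$, while the control reaches $y$ through three integrations. It is natural to ask whether the saturation and the band limit can be removed, and at what cost in control magnitude.

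Stochastic barrier functions give sufficient conditions for invariance with probability one (Clark, 2021; see also the correction in So et al., 2023). However, they do not determine how large the control has to be. Lifshits and Setterqvist (2015) find the least mean-square speed of a causal path that stays within a given distance of a Wiener process. Their problem corresponds to a single integrator with a quadratic cost.

Residence time control (Meerkov and Runolfsson, 1988) and escape control (Fleming and Tsai, 1981; Dupuis and Kushner, 1989; Dupuis and McEneaney, 1997) make exits from a set rare. In the small-noise limit, the optimal exit probability is governed by a deterministic game against a disturbance that pays for its energy. We borrow this idea. However, these works allow exits, whereas here exits are forbidden.

For known scalar plants in which the relative degree $r$ of the noise does not exceed the relative degree $\rho$ of the control, we obtain three results.

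1. For stable minimum-phase plants and, for instance, convergent or periodic widths of the given set, the optimal peak grows like $\Lambda(\ln T)^{\rho/(2r-1)}$. The coefficients in the lower and upper bounds match.
2. The coefficient $\Lambda$ is found in closed form for $\rho\le2$.
3. On a finite interval, an integral test characterizes the attainable exponential moments of the peak.

The lower bounds hold for all causal laws, including those that observe the state and the noise. The upper bounds use only the output. To our knowledge, neither the growth law at higher relative degree nor the integral test was previously known.

Section 2 states the problem. Section 3 proves the growth law. Section 4 computes its coefficient for relative degrees one and two and returns to Furtat's example. Section 5 proves the integral test.

*Notations.* $\|\varphi\|_T$ is the essential supremum of $|\varphi|$ on $[0,T]$. The operator $\mathcal I$ integrates from the left end of the interval under consideration, $*$ is convolution, and $p=d/dt$. The positive constants $C$ and $c$ may change from line to line.

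## 2. Problem formulation

The plant is

$$dx=(Ax+Bu)\,dt+D\,dW,\qquad y=Lx,\tag{1}$$

where $x\in\mathbb R^n$, the initial state $x(0)$ is deterministic, $u$ and $y$ are scalar, and $W$ is a standard scalar Wiener process. Let $\rho$ and $r$ be the least positive integers such that

$$b=LA^{\rho-1}B\ne0,\qquad \sigma=LA^{r-1}D\neq0 .$$

We assume throughout that $r\le\rho$. This includes matched noise, $D=B$. Put

$$s=r-\tfrac12,\qquad \gamma=\frac{\rho}{2r-1}=\frac{\rho}{2s}>\frac12 .$$

A control is *admissible* if it is progressively measurable for the filtration $(\mathcal F_t)$ of $W$ and almost surely (a.s.) locally bounded. It is *safe* on an interval if, with probability one,

$$\underline g(t)<y(t)<\overline g(t)\tag{2}$$

for all $t$ in that interval. Write $g=(\overline g+\underline g)/2$, $w=(\overline g-\underline g)/2$ and $w_*=\liminf_{t\to\infty}w(t)$. Each theorem says which of the following conditions it needs.

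- **(a)** The functions $\underline g,\overline g$ and their first derivatives are bounded, $\inf w>0$, and (2) holds at $t=0$.
- **(b)** For every $w_1>w_*$, the set $\{t:w(t)<w_1\}$ has positive lower density in $[0,\infty)$. This holds if $w$ converges or is periodic.
- **(c)** The polynomials $Q(p)=\det(pI-A)$ and $R(p)=L\operatorname{adj}(pI-A)B$ are Hurwitz.

We seek the least possible size of $\|u\|_T$ among safe controls.

**Remark 1.** A law designed for bounded disturbances need not be safe. For $dy=u\,dt+dW$ and the set $|y|<1$, Example 3 and Theorem 2 of Furtat (2019) give $u=-K\ln\frac{1+y}{1-y}$. This drift is integrable on $(-1,1)$. By Feller's test, the output a.s. reaches the boundary, whatever the value of $K$.

Let $K_u(t)=Le^{At}B$ and $K_d(t)=Le^{At}D$ for $t\ge0$, and extend both by zero to $t<0$. Then $y=z+d$, where

$$z=K_u*u,\qquad d(t)=Le^{At}x(0)+\xi(t),\qquad \xi(t)=\int_0^tK_d(t-t')\,dW(t').$$

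The signal $d$ does not depend on $u$, and its paths are locally Hölder continuous. It is recovered as $d=y-L\hat x$ from the model $\dot{\hat x}=A\hat x+Bu$, $\hat x(0)=0$. By *output feedback* we mean an admissible control that is a causal functional of $d$.

Suppose that $z^{(\rho-1)}$ is locally Lipschitz and $z^{(i)}(0)=0$ for $i<\rho$. Then $z$ is produced by

$$u=b^{-1}\big(z^{(\rho)}-LA^\rho\hat x\big),\qquad\text{and}\qquad \|u\|_T\le C(T)\|z^{(\rho)}\|_T .\tag{3}$$

It therefore suffices to design $z$. Here $u=\frac{Q(p)}{R(p)}z$. Under (c), polynomial division leaves a stable strictly proper remainder, so

$$\|bu-z^{(\rho)}\|_T\le C\sum_{i<\rho}\|z^{(i)}\|_T\tag{4}$$

with $C$ independent of $T$.

We use two standard inequalities. On any interval of length at least $\tau$,

$$\sup|\varphi^{(i)}|\le C\big(\tau^{-i}\sup|\varphi|+\tau^{\rho-i}\sup|\varphi^{(\rho)}|\big),\qquad i<\rho,\tag{5}$$

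where $C$ depends only on $\rho$. For a deterministic $f\in L^2$, a set of paths $E\in\mathcal F_t$ and $a>1$, the Cameron–Martin formula and Hölder's inequality give

$$\mathsf P(W+\mathcal If\in E)\le\exp\Big(\frac{a-1}2\int_0^tf^2\Big)\,\mathsf P(W\in E)^{1-1/a}.\tag{6}$$

## 3. Main result

We first construct a causal smooth approximation of a rough signal with a guaranteed error. It is a causal variant of wavelet thresholding (Donoho and Johnstone, 1994). Each scale is computed with a delay, so that its value is known slightly in advance.

Fix a smooth $\psi$ with compact support in $(1,2)$ such that $\int\psi=1$ and $\int t^i\psi(t)\,dt=0$ for $1\le i\le\rho$. Put $\psi_k(t)=2^k\psi(2^kt)$. For a continuous signal $v$ that vanishes for $t\le0$, define

$$v_0=\psi*v,\qquad v_k=(\psi_k-\psi_{k-1})*v\quad(k\ge1).$$

Fix also a smooth $\chi\ge0$ with compact support in $(0,2)$ such that $\sum_{j\in\mathbb Z}\chi(t-j)=1$. Let $J_{kj}=2^{-k-1}[j,j+2]$. Given thresholds $\epsilon_k\ge0$, put $\theta_{kj}=1$ if $\max_{J_{kj}}|v_k|>\epsilon_k$, and $\theta_{kj}=0$ otherwise. Define

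$$(\mathcal Tv)(t)=v_0(t)+\sum_{k\ge1}\sum_j\theta_{kj}\,\chi(2^{k+1}t-j)\,v_k(t).\tag{7}$$

**Lemma 1.** *Let $v$ be locally Hölder continuous and let $\liminf k^2\epsilon_k>0$. Then $\mathcal Tv$ depends causally on $v$, is smooth, vanishes near $t=0$, and satisfies $|v-\mathcal Tv|\le\sum_k\epsilon_k$. If $v=0$ on $[t_0,\infty)$, then $\mathcal Tv=0$ on $[t_0+2,\infty)$.*

*Proof.* The value $v_k(t)$ depends only on the restriction of $v$ to $[t-2,\,t-2^{-k}]$. This gives the last assertion. Since $J_{kj}$ has length $2^{-k}$, it also shows that $\theta_{kj}$ is known at the left end of $J_{kj}$, which gives causality.

On a bounded interval, Hölder continuity makes $\max|v_k|$ decay geometrically in $k$. Only finitely many terms of (7) are therefore nonzero there. Each is smooth and vanishes near $0$. Finally, $v=\sum_kv_k$, and the part of $v_k$ omitted in (7) is at most $\epsilon_k$ in absolute value. ∎

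The coefficient in the growth law comes from a deterministic problem. A *strategy* on $[0,S]$ is a Borel map $\mathcal U$ from the closed unit ball of $L^2(0,S)$ to $L^2(0,S)$ that is causal: for each $t$, the restriction of $\mathcal Uf$ to $(0,t)$ depends only on that of $f$. Let $\kappa(S)$ be the infimum of the numbers $U$ for which some strategy satisfies

$$|\mathcal Uf|\le U,\qquad |\mathcal I^\rho\,\mathcal Uf+\mathcal I^rf|\le1\quad\text{on }[0,S]\quad\text{whenever }\|f\|_{L^2}\le1 .\tag{8}$$

The function $\kappa(S)$ is nondecreasing. Put $\kappa_{\rho,r}=\sup_S\kappa(S)$.

We will also use (8) with $\|f\|_{L^2}\le m$ and with an output bound $w_1$ in place of $1$. Rescaling time and amplitude shows that the infimum on the horizon $S\tau$ is then

$$\kappa(S)\,w_1\tau^{-\rho},\qquad\text{where }\tau=(w_1/m)^{1/s}.\tag{9}$$

**Lemma 2.** *With $k_r=\big((r-1)!\sqrt{2r-1}\big)^{-1}$,*

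$$0<\kappa^0_{\rho,r}:=\max_{t>0}\frac{\rho!\,(k_rt^s-1)}{t^\rho}\le\kappa_{\rho,r}<\infty .\tag{10}$$

*Proof.* The maximum of $(\mathcal I^rf)(t)$ over the unit ball is $k_rt^s$, while $|(\mathcal I^\rho\mathcal Uf)(t)|\le Ut^\rho/\rho!$. This gives the lower bound.

For the upper bound take $\mathcal Uf=-\psi_k^{(\rho-r)}*f$. The output in (8) is $(e-\psi_k*e)*f$, where $e(t)=t^{r-1}\mathbf 1_{t>0}/(r-1)!$. By the moment conditions, $e-\psi_k*e$ is supported in $[0,2^{1-k}]$, and its $L^2$ norm is $C2^{-ks}$. Choose $k$ so that this is at most $1$. Then (8) holds for all $S$ with $U=\|\psi_k^{(\rho-r)}\|_{L^2}$. ∎

**Theorem 1.** *Let (a) hold and put*

$$\Lambda=\kappa_{\rho,r}\,\frac{w_*}{|b|}\Big(\frac{2\sigma^2}{w_*^2}\Big)^{\gamma}.$$

*(i) Under (b), every admissible control that is safe on $[0,\infty)$ satisfies*

$$\liminf_{T\to\infty}\frac{\|u\|_T}{(\ln T)^\gamma}\ge\Lambda\quad\text{a.s.}$$

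*(ii) Under (c), for every $\eta>0$ there is an output feedback that is safe on $[0,\infty)$ and satisfies*

$$\limsup_{T\to\infty}\frac{\|u\|_T}{(\ln T)^\gamma}\le\Lambda+\eta\quad\text{a.s.}$$

*Proof of (i).* Fix $S$ with $\kappa(S)>0$, numbers $w_*<w_2<w_1$, and $\theta\in(0,1)$. For large $T$ put

$$m=\theta|\sigma|\sqrt{2\ln T},\qquad \tau=(w_1/m)^{1/s},\qquad h=S\tau,\qquad U=\theta\kappa(S)w_1\tau^{-\rho}/|b|.$$

Then $h\to0$ as $T\to\infty$, while $Uh^\rho$ and $mh^s$ do not depend on $T$.

Consider the windows $[t_0,t_0+h]\subset[0,T]$, with $t_0\in h\mathbb Z$, on which $w\le w_2$. By (b) and the Lipschitz continuity of $w$, their number is at least $cT/h\ge T$ for large $T$. Call a window *good* if (2) holds on it and $|u|\le U$ almost everywhere on it. We claim that, for large $T$, every such window satisfies

$$\mathsf P(\text{good}\mid\mathcal F_{t_0})\le1-T^{-\theta}\quad\text{a.s.}\tag{11}$$

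Suppose that (11) fails for a given past. We will average the control over the noise to obtain a strategy that contradicts (9).

Move the time origin to $t_0$. The control on the window is a causal functional of the Wiener increments $\omega$. Let $\tilde u[\omega]$ be this functional saturated at $\pm U$. For $\|f\|_{L^2(0,h)}\le m$ put

$$\omega_\pm=\omega\pm\sigma^{-1}\mathcal If,\qquad u_f=\tfrac12\big(\tilde u[\omega_+]-\tilde u[\omega_-]\big),\qquad y_f=K_u*u_f+\sigma^{-1}K_d*f .$$

Apply (6) with a fixed $a\in(1,1/\theta)$. For each of the paths $\omega_\pm$, the probability that the window is not good is at most

$$T^{(a-1)\theta^2}\,T^{-\theta(1-1/a)}=T^{-\nu},\qquad \nu=(a-1)\theta(1/a-\theta)>0 .$$

If the window is good for both paths, then $y_f$ is half the difference of the two outputs, because the free response and the common noise cancel. In that case $|y_f|\le w_2$. In every case, $|y_f|\le C(Uh^\rho+mh^s)\le C$. Hence

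$$|\mathsf Ey_f|\le w_2+CT^{-\nu}\quad\text{on }[0,h].$$

Define $\mathcal Uf=b\,\mathsf Eu_f$. This map is Borel and causal, and $|\mathcal Uf|\le\theta\kappa(S)w_1\tau^{-\rho}$. Since

$$K_u(t)=\frac{b\,t^{\rho-1}}{(\rho-1)!}+O(t^\rho),\qquad K_d(t)=\frac{\sigma t^{r-1}}{(r-1)!}+O(t^r),$$

we obtain

$$|\mathcal I^\rho\mathcal Uf+\mathcal I^rf|\le w_2+CT^{-\nu}+Ch\,(Uh^\rho+mh^s)\le w_1$$

for large $T$, uniformly in the window and the past. As $\theta<1$, this contradicts (9) and proves (11).

By successive conditioning, all the windows are good with probability at most $\exp(-T^{1-\theta})$. The control is safe, so the Borel–Cantelli lemma shows that, a.s. for all large integers $T$,

$$\|u\|_T>U=\theta^{1+2\gamma}\kappa(S)\frac{w_1}{|b|}\Big(\frac{2\sigma^2\ln T}{w_1^2}\Big)^\gamma .$$

Monotonicity of $\|u\|_T$ extends the asymptotic bound to real $T$. Let $\theta\to1$, $w_1\to w_*$ and $S\to\infty$ along sequences. ∎

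*Proof of (ii).* We apply nearly optimal strategies on short overlapping windows, blend the results, and use Lemma 1 to repair the finitely many failures.

Fix $0<w_1<w_2<w_*$, $\theta>1$, $\kappa_1\in(\kappa_{\rho,r},\kappa_{\rho,r}+1)$ and $S\ge2$. Choose an integer $N\ge2$ with $3S^sw_1N^{-1/2}<w_2-w_1$. Put

$$m(t)=\theta|\sigma|\sqrt{2\ln t},\qquad\tau(t)=(w_1/m(t))^{1/s},\qquad t_1=2,\quad t_{j+1}=t_j+S\tau(t_j)/2 .$$

Write $m_j=m(t_j)$ and $\tau_j=\tau(t_j)$. The window $J_j=[t_j,t_j+S\tau_j]$ contains $[t_j,t_{j+2}]$. The steps decrease only as a power of $\ln t_j$, so $t_j\to\infty$ and $\sum_jt_j^{-a}<\infty$ for every $a>1$.

*Step 1: one window.* Let $\bar x$ be the state of (1) with $u=0$. Since $A$ is Hurwitz, the maxima of $|\bar x|$ over unit intervals have uniform Gaussian tail bounds. Hence $\bar x(t)=O(\sqrt{\ln t})$ a.s.

Let $P_j$ be the Taylor polynomial of $d$ of degree $r-1$ at $t_j$. On $J_j$ we have $d=P_j+\mathcal I^{r-1}X_j$, where

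$$X_j(t)=d^{(r-1)}(t)-d^{(r-1)}(t_j)=\sigma\big(W(t)-W(t_j)\big)+\int_{t_j}^tLA^r\bar x .$$

Divide $J_j$ into $N$ parts of length $\ell_j=S\tau_j/N$. Let $f_j=0$ on the first part. On every later part, let $f_j$ be the mean slope of $X_j$ over the preceding part. Then, a.s. for all large $j$,

$$\|f_j\|_{L^2(J_j)}\le m_j,\qquad |X_j-\mathcal If_j|\le3m_j\sqrt{\ell_j}.\tag{12}$$

To see the first bound, note that the Wiener part of $f_j$ has squared norm $\sigma^2$ times a chi-square variable with $N-1$ degrees of freedom. This norm exceeds $m_j/\sqrt\theta$ with probability at most $Ct_j^{-a}$, for any fixed $a\in(1,\theta)$. The drift part has norm $O(\sqrt{\tau_j\ln t_j})=o(m_j)$.

For the second bound, the probability that $W$ moves more than $2\sqrt{\ell_j\ln t_j}$ from its initial value on some part is at most $2Nt_j^{-2}$. The value $(\mathcal If_j)(t)$ lies between the values of $X_j$ at the ends of the preceding part, or is zero on the first part. Outside the exceptional event, the error is thus at most $4|\sigma|\sqrt{\ell_j\ln t_j}+O(\ell_j\sqrt{\ln t_j})$. The Borel–Cantelli lemma now gives (12).

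By (9), there is a strategy $\mathcal U_j$ on $J_j$ for disturbances of norm at most $m_j$, with output bound $w_1$ and amplitude at most $\kappa_1w_1\tau_j^{-\rho}$. To make it applicable on every path, set $f_j$ to zero once its accumulated norm reaches $m_j$. This is a causal operation, and by (12) it changes nothing for large $j$. Put

$$z_j=g(t_j)-P_j+\mathcal I^\rho\mathcal U_jf_j .$$

Since $\deg P_j<\rho$, we have $|z_j^{(\rho)}|\le\kappa_1w_1\tau_j^{-\rho}$. By (12) and the choice of $N$, a.s. for all large $j$,

$$|z_j+d-g|\le w_1+3(S\tau_j)^{r-1}m_j\sqrt{\ell_j}+O(\tau_j)\le w_2\quad\text{on }J_j.\tag{13}$$

*Step 2: blending.* Fix a smooth $\beta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Put $z_0=0$ and $\tilde z=0$ on $[0,t_1]$. For $j\ge1$ define

$$\tilde z=z_{j-1}+\beta\Big(\frac{t-t_j}{t_{j+1}-t_j}\Big)(z_j-z_{j-1})\quad\text{on }[t_j,t_{j+1}].$$

By (13) and convexity, $|\tilde z+d-g|\le w_2$ for all large $t$.

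For large $j$, (13) also gives $|z_j-z_{j-1}|\le2w_*$ on $[t_j,t_{j+1}]$. By (5), the $i$th derivative of this difference is at most $C\tau_j^{-i}$ for $i\le\rho$. Each derivative of the blending factor contributes $C/(S\tau_j)$. Leibniz's rule therefore yields

$$|\tilde z^{(\rho)}(t)|\le(\kappa_1w_1+C/S)\,\tau(t)^{-\rho}\quad\text{for large }t,\tag{14}$$

where $C$ depends only on $\rho$, $r$, $w_*$ and $\beta$.

*Step 3: safety.* Choose $\epsilon>0$ smaller than each of $\inf w$, $w_*-w_2$ and $w(0)-|y(0)-g(0)|$. Let $y_*(t)$ be the projection of $\tilde z(t)+d(t)$ onto $[\underline g(t)+\epsilon,\overline g(t)-\epsilon]$, and put $v=\tilde z+d-y_*$. Then $v(0)=0$, and a.s. $v$ is locally Hölder continuous and vanishes for all large $t$.

Take $\epsilon_k=\epsilon/(2k^2)$ and $z=\tilde z-\mathcal Tv$, and define $u$ by (3). All operations are causal in $d$, so this is an output feedback. By Lemma 1,

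$$|y-y_*|=|v-\mathcal Tv|<\epsilon\quad\text{for all }t\ge0 .$$

Thus the control is safe. Lemma 1 also gives $z=\tilde z$ for large $t$.

Now $z=y-d=O(\sqrt{\ln t})$ and $\gamma>1/2$. Applying (5) with an arbitrarily small fixed $\tau$, and using (14), we get $\|z^{(i)}\|_T=o((\ln T)^\gamma)$ for $i<\rho$. Then (4) and (14) give

$$\limsup_{T\to\infty}\frac{\|u\|_T}{(\ln T)^\gamma}\le\frac{\kappa_1w_1+C/S}{|b|}\Big(\frac{2\theta^2\sigma^2}{w_1^2}\Big)^\gamma .$$

The right-hand side tends to $\Lambda$ as $\theta\to1$, $w_1\to w_*$, $\kappa_1\to\kappa_{\rho,r}$ and $S\to\infty$. ∎

## 4. Exact coefficients for plants with relative degree one and two

**Theorem 2.** *For $\rho\le2$ the lower bound in (10) is attained:*

$$\kappa_{1,1}=\frac14,\qquad\kappa_{2,1}=\frac{27}{128},\qquad\kappa_{2,2}=\Big(\frac3{32}\Big)^{1/3}.$$

**Remark 2.** Under (a)–(c), the optimal growth of $\|u\|_T$ is therefore as follows.

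| $(\rho,r)$ | Optimal growth |
|---|---|
| $(1,1)$ | $\dfrac{\sigma^2}{2\lvert b\rvert w_*}\,\ln T$ |
| $(2,1)$ | $\dfrac{27\sigma^4}{32\lvert b\rvert w_*^3}\,(\ln T)^2$ |
| $(2,2)$ | $\dfrac1{\lvert b\rvert}\Big(\dfrac{3\sigma^4}{8w_*}\Big)^{1/3}(\ln T)^{2/3}$ |

*Proof.* The maximum in (10) is reached at $k_rt^s=\rho/(\rho-s)$, which gives the three stated numbers as lower bounds.

Put $U=\kappa^0_{\rho,r}$ and $y=\mathcal I^\rho u+\mathcal I^rf$. In each case we use a relay $u\in-U\operatorname{Sgn}\zeta$, where $\operatorname{Sgn}0=[-1,1]$. In the coordinate $\zeta$ for $\rho=1$, and in the coordinates $(y,\zeta)$ for $\rho=2$, the closed loop is a maximal monotone inclusion with a linear perturbation. Its solution is unique and depends causally and continuously on $f$. The relay therefore defines a strategy, and it remains to check that $|y|\le1$.

*Case $(1,1)$.* Take $\zeta=y$. If $t_0$ is the last zero of $y$ up to time $t$, then

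$$|y(t)|\le\sqrt{t-t_0}-(t-t_0)/4\le1 .$$

*Case $(2,2)$.* Take $\zeta=\dot y$. Consider a maximal interval on which $\dot y\neq0$. Let $t_0$ be its left end and let $e\le1$ be the integral of $f^2$ over it. On this interval $y$ is monotone and $u$ opposes its motion. Hence

$$|y(t_0+t)-y(t_0)|\le k_2\sqrt e\,t^{3/2}-Ut^2/2\le e^2 .$$

The last inequality follows from (10) after substituting $t=et'$. Summing over all such intervals gives $|y|\le\sum e^2\le\sum e\le1$.

*Case $(2,1)$.* Put $\phi=\mathcal Iu$, so that $\dot y=\phi+f$. Take

$$\tau=\frac{16}9,\qquad\zeta=y+\tau\phi,\qquad V=4U\tau|\zeta|+2\tau\phi^2 .$$

Where $\zeta\ne0$,

$$\dot V=4U\tau f\operatorname{sgn}\zeta-4U^2\tau^2\le f^2 .$$

Almost everywhere on the set $\{\zeta=0\}$ we have $\dot\zeta=0$. There $\tau u=-(\phi+f)$, and so

$$\dot V=-4\phi(\phi+f)=f^2-(f+2\phi)^2\le f^2 .$$

Thus $V\le1$, and

$$|y|\le|\zeta|+\tau|\phi|\le\frac1{4U\tau}-\frac{\phi^2}{2U}+\tau|\phi|\le\frac1{4U\tau}+\frac{U\tau^2}2=\frac23+\frac13=1 .\qquad∎$$

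*Example 1.* The nominal plant in Example 7 of Furtat (2019) has $Q(p)=(p+1)^3$, $R(p)=1$ and $w\equiv0.2$, and its disturbance enters $\dot y$ with unit gain. Replace that disturbance by white noise of intensity $\sigma^2=0.1$. Then (a)–(c) hold, $\rho=3$, $r=1$ and $\Lambda=25\kappa_{3,1}$.

By (10), $\kappa_{3,1}\ge(5/6)^5>0.4$. For an upper bound, use the linear strategy

$$\mathcal Uf=-p^2F(3p/5)f,\qquad F(p)=(p^3+2p^2+2p+1)^{-1}.$$

The squared $H_2$ norms of $(1-F)/p$ and $p^2F$ are $5/3$ and $1/3$. Rescaling and the Cauchy–Schwarz inequality show that (8) holds with $U=5^{5/2}/27<2.08$.

Hence the output can still be kept in the given set forever, with probability one. The optimal peak grows like $\Lambda(\ln T)^3$ with $10<\Lambda<52$.

## 5. Control on a finite interval for plants with arbitrary relative degree

On a fixed interval the peak is a random variable, and the question is how light its tail can be. Conditions (b) and (c) are not needed here. Put

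$$q=\frac{\gamma}{2\gamma-1}=\frac{\rho}{2(\rho-s)} .$$

**Theorem 3.** *Let (a) hold, let $T>0$, and let $H:[0,\infty)\to[0,\infty)$ be nondecreasing. An admissible control that is safe on $[0,T]$ and satisfies $\mathsf E\exp H(\|u\|_T)<\infty$ exists if and only if*

$$\int_1^\infty\Big(\frac{H(U)}{U^{1/\gamma}}\Big)^{q}\,\frac{dU}U<\infty .\tag{15}$$

*If (15) holds, the control can be chosen as an output feedback.*

*Proof.* Put $H_l=H(2^l)$ and $a_l=(H_l2^{-l/\gamma})^q$ for $l\ge0$. Since $H$ is monotone, (15) is equivalent to $\sum_la_l<\infty$.

*Necessity.* Suppose that $u$ is safe, $\mathcal E=\mathsf E\exp H(\|u\|_T)<\infty$ and $\sum_l a_l=\infty$. We construct a shift of the noise to which the control responds too slowly.

After changing the sign of $W$ and decreasing $T$ if necessary, we may assume that $K_d(t)\ge ct^{r-1}$ and $|K_u(t)|\le Ct^{\rho-1}$ on $(0,T]$. Let

$$\alpha_0=\sqrt{H_0},\qquad \alpha_l=\sqrt{H_l}-\sqrt{H_{l-1}},\qquad \beta_l=\alpha_l2^{-ls/\rho}.$$

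The sequence $a_l^{1/(2q)}=\sqrt{H_l}\,2^{-ls/\rho}$ is the convolution of $(\beta_l)$ with a summable geometric sequence. Since $2q>1$, Young's inequality gives $\sum_l\beta_l^{2q}=\infty$. The indices with $\alpha_l<1$ contribute a finite amount, so the sum also diverges over $\mathcal N=\{l:\alpha_l\ge1\}$.

The $i$th element $l$ of $\mathcal N$ has $H_l\ge i^2$. We can therefore fix $l_0\in\mathcal N$ such that

$$2^{-l_0/\rho}<T,\qquad\sqrt{\mathcal E}\sum_{l\in\mathcal N,\ l\ge l_0}e^{-H_l/4}<\frac13 .$$

Let $\Gamma>0$ be arbitrary. The exponent conjugate to $2q$ is $\rho/s$. By duality, there are a finite set $\mathcal M\subset\mathcal N\cap(l_0,\infty)$ and numbers $x_l>0$, $l\in\mathcal M$, with $\sum x_l^{\rho/s}\le1$ and $\sum\beta_lx_l\ge\Gamma$. The numbers $\tau_l=2^{-l/\rho}x_l^{1/s}$ satisfy

$$\tau_l<T,\qquad\sum_{l\in\mathcal M}2^l\tau_l^\rho\le1,\qquad\sum_{l\in\mathcal M}\alpha_l\tau_l^s\ge\Gamma .\tag{16}$$

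From now on, evaluate $u$ and $y$ on the shifted path $W+\mathcal If$, where

$$f=\frac12\sum_{l\in\mathcal M}\alpha_l\tau_l^{-1/2}\,\mathbf 1_{(T-\tau_l,T]} .$$

By (6), the restrictions (2) still hold a.s.

For $l\in\mathcal M\cup\{l_0\}$ put $t_l=T-\max\{\tau_i:i\in\mathcal M,\ i>l\}$, with $\max\emptyset=0$. Only terms of index at most $l$ act before $t_l$, so $\|f\|_{L^2(0,t_l)}\le\frac12\sqrt{H_l}$. The event $\{\|u\|_{t_l}>2^l\}$ belongs to $\mathcal F_{t_l}$. By (6) with $a=2$ and Markov's inequality, its probability after the shift is at most

$$e^{H_l/8}\big(\mathcal Ee^{-H_l}\big)^{1/2}\le\sqrt{\mathcal E}\,e^{-H_l/4}.$$

Thus, with probability at least $2/3$, none of these events occurs.

Given $t$, let $l$ be the largest index in $\mathcal M$ with $t>T-\tau_l$, or $l=l_0$ if there is none. Then $t\le t_l$. With probability at least $2/3$ we therefore have

$$|u|\le2^{l_0}+\sum_{l\in\mathcal M}2^l\,\mathbf 1_{(T-\tau_l,T]}\quad\text{almost everywhere on }[0,T].$$

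By (16), this implies $|z(T)|\le C$ with $C$ independent of $\Gamma$.

On the other hand, the shift adds $(K_d*f)(T)\ge c\Gamma$ to $d(T)$. The unshifted Gaussian term $\xi(T)$ is nonnegative with probability $1/2$. Hence $y(T)\ge c\Gamma-C$ with probability at least $1/6$. For large $\Gamma$ this contradicts (2).

*Sufficiency.* The Lipschitz function

$$y_*(t)=g(t)+\frac{y(0)-g(0)}{w(0)}\,w(t)$$

starts at $y(0)$ and stays at a distance at least some $\epsilon>0$ from both boundaries. Put $v=d-y_*$ and $z=-\mathcal Tv$, and define $u$ by (3). By Lemma 1, this is a safe output feedback whenever $\sum\epsilon_k<\epsilon$ and $\liminf k^2\epsilon_k>0$. It remains to choose the thresholds.

*Step 1: the size of each scale.* For a signal $v$ define

$$N_k(v)=\max_{0\le i\le\rho}2^{-ki}\|v_k^{(i)}\|_{T+1},\qquad\text{and put}\qquad Z_k=2^{ks}N_k(\xi).$$

The difference $v-\xi$ is deterministic and locally Lipschitz, so

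$$N_k(v)\le2^{-ks}Z_k+C_12^{-k}.\tag{17}$$

We claim that, for some $c_0>0$,

$$\mathsf E\exp(c_0Z_k^2)\le C2^k\quad\text{for all }k\ge0.\tag{18}$$

By the moment conditions, $\psi_k-\psi_{k-1}=2^{-kr}\Theta_k^{(r)}$, where $\Theta_k(t)=2^k\Theta(2^kt)$ and $\Theta$ is smooth with compact support in $(1,4)$. The distribution $K_d^{(r)}$ is $\sigma$ times the Dirac mass at $0$ plus a locally bounded function. By the Itô isometry, the centered Gaussian variables

$$G_{ki}(t)=2^{k(s-i)}\xi_k^{(i)}(t),\qquad i\le\rho+1,\quad t\le T+2,$$

have uniformly bounded variances.

On an interval of length $2^{-k}$, the maximum of $G_{ki}^2$ is at most twice the average of $G_{ki}^2+G_{k,i+1}^2$. By Jensen's inequality, this maximum has a uniformly bounded exponential moment for small $c_0$. Summing over $i\le\rho$ and over $O(2^k)$ intervals proves (18).

*Step 2: the size of the control.* For an integer $k_0\ge1$ to be chosen, let

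$$\mathcal K=\{0,\dots,k_0\}\cup\{k>k_0:N_k(v)>\epsilon_k\}.$$

This set is a.s. finite, by Hölder continuity. Put $k^*=\max\mathcal K$ and $Y=\max_{k\in\mathcal K}2^{ks}N_k(v)$. Only scales in $\mathcal K$ contribute to (7) on $[0,T]$. Since $\rho>s$, (3) and Leibniz's rule give

$$\|u\|_T\le C\sum_{k\in\mathcal K}2^{k\rho}N_k(v)\le M2^{k^*(\rho-s)}Y,\tag{19}$$

where $M$ depends neither on $k_0$ nor on the thresholds.

*Step 3: the thresholds.* Put $\eta=c_0/8$ and

$$\lambda_k=\sup\big\{\lambda>0:\ H(M2^{k\rho}\lambda)>\eta\,2^{2ks}\lambda^2\big\},\qquad\sup\emptyset=0 .$$

We show that $\sum_k\lambda_k<\infty$. Let $\lambda$ belong to the set above and put $U=M2^{k\rho}\lambda$. If $U\le1$, then $\lambda\le2^{-k\rho}/M$. Otherwise $2^{l-1}<U\le2^l$ for some $l\geq1$. Eliminating $2^k$ from the defining inequality gives

$$\lambda\le C\big(H(U)U^{-1/\gamma}\big)^q\le Ca_l .$$

The number $\mu_{lk}=2^{l-k\rho}/M$ then satisfies $\lambda\le\mu_{lk}<2\lambda\le Ca_l$. Therefore

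$$\sum_k\lambda_k\le C+\sum_l\ \sum_{k:\ \mu_{lk}\le Ca_l}\mu_{lk}\le C+C\sum_la_l<\infty,$$

because each inner sum is geometric.

Take $\epsilon_k=0$ for $k\le k_0$ and $\epsilon_k=\lambda_k+k^{-2}$ for $k>k_0$. Choose $k_0$ so large that $\sum\epsilon_k<\epsilon$ and $C_12^{-k}\le k^{-2}/2$ for all $k>k_0$.

*Step 4: the moment.* Put $\lambda=2^{-k^*s}Y$, so that (19) reads $\|u\|_T\le M2^{k^*\rho}\lambda$. If $\lambda>\lambda_{k^*}$, then $H(\|u\|_T)\le\eta Y^2$ by the definition of $\lambda_{k^*}$. This is always the case when $k^*>k_0$, since then $\lambda\ge N_{k^*}(v)>\epsilon_{k^*}$. In the remaining case, $\|u\|_T\le M2^{k_0\rho}\lambda_{k_0}$. Hence

$$H(\|u\|_T)\le C+\eta Y^2 .$$

If $k\in\mathcal K$ and $k>k_0$, then (17) gives $2^{ks}N_k(v)\le2Z_k$ and $Z_k\ge2^{ks}k^{-2}/2$. For such $k$,

$$\exp\big(\eta\,2^{2ks}N_k(v)^2\big)\le\exp(c_0Z_k^2/2)\le\exp(c_0Z_k^2)\exp\big(-c_02^{2ks}k^{-4}/8\big).$$

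By (17) and (18), each of the finitely many scales $k\le k_0$ contributes a finite expectation. Consequently

$$\mathsf Ee^{\eta Y^2}\le C+C\sum_{k>k_0}2^k\exp\big(-c_02^{2ks}k^{-4}/8\big)<\infty .\qquad∎$$

*Example 2.* Let $H(U)=U^{1/\gamma}(\ln U)^{-a}$ for large $U$. Then (15) holds exactly when $a>2-1/\gamma$. In particular, one safe output feedback makes all polynomial moments of the peak finite. In contrast, every safe control has $\mathsf E\exp(c\|u\|_T^{1/\gamma})=\infty$ for all $c>0$. For the plant of Example 1, the function $U^{1/3}(\ln U)^{-a}$ is attainable if and only if $a>5/3$.

## 6. Conclusion

For a known scalar linear plant with $r\le\rho$, restrictions on the output that satisfy (a) can be enforced with probability one under white noise, even if the noise reaches the output before the control does. Under (a)–(c), the optimal peak of the control grows like $\Lambda(\ln T)^{\rho/(2r-1)}$, and access to the state does not reduce $\Lambda$. On a finite interval, the test (15) describes the attainable tails.

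The laws constructed here establish what is attainable. They use an exact model and a noise-free output measurement, and they are not given by finite-dimensional filters. For $\rho\ge3$, the factor $\kappa_{\rho,r}$ is characterized by (8) and bounded in Lemma 2, but we have not found it in closed form.
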